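# One straggler is enough: a sharp threshold for linear speedup in queueless gossip SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip-based training is meant to free a cluster from its slowest device. LayUp (Fokam et al., 2024) also does without receive queues: when two messages collide, one is skipped and its push-sum weight is lost. We ask whether these two features are compatible. In a round-based model of LayUp with $M$ workers, we show that a single straggler has a sharp critical slowdown. A straggler three times slower than the rest leaves the $\Theta(M)$ speedup intact. A straggler four times slower reduces it to $\Theta(1)$, and the other workers together then have influence $O(1/M)$. Irregular delays produce a third regime with speedup $M^{\kappa+o(1)}$, and we determine $\kappa$. The threshold is finite for every fixed inbox size and grows factorially with that size. We prove matching upper and lower bounds for smooth objectives, and show that removing the weights restores linear speedup.

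## 1 Introduction

Data-parallel SGD on $M$ workers reduces gradient variance by a factor $M$. Synchronous training obtains this linear speedup by waiting for every worker. Asynchronous gossip methods aim to obtain it without waiting.

LayUp (Fokam et al., 2024) is a particularly light method of this kind. Each worker writes its layers directly into a random peer and mixes them using push-sum weights. There is no queue, so contention causes some messages to be skipped. The authors report that the lost weights do no harm in practice, and separately that a slow device does little harm. Their proofs treat each weight as $1/M$, and so cover neither effect.

We study the two effects together. Skipped messages drain weight from the system, but a worker gives up weight only when it sends. A straggler sends rarely, so its weight may outlast everyone else's. This suggests a question: *how slow can one worker be before it takes over the model?*

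Our contributions are the following:

1. We find the critical slowdown $D^*$, which is $3.41\ldots$ without a queue. Above it, the straggler holds all but $O(1/M)$ of the influence after $O(\log M)$ rounds.
2. We determine the speedup on both sides of $D^*$. It is $\Theta(M)$, $M^{\kappa+o(1)}$ or $\Theta(1)$, depending on the law of the delays.
3. We prove an elastic consistency bound that accounts for skipped messages, with a constant of order $\log M$.
4. We show that a steady slowdown $D$ requires an inbox of size $(1+o(1))\ln D/\ln\ln D$, and that unweighted averaging needs no queue.

## 2 Related Work

Push-sum is due to Kempe et al. (2003). GoSGD (Blot et al., 2018) and stochastic gradient push (Assran et al., 2019) apply it to training, and both conserve weight. Assran and Rabbat (2018) show that unequal speeds reweight the objective of gradient-push toward the faster workers. The effect found here favors the slowest worker, and occurs with identically distributed data.

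Gerencsér and Hendrickx (2015) study push-sum with uncorrected losses. They prove convergence to a random value, bound its error for two nodes, and simulate larger networks. Gerencsér and Gerencsér (2019) bound the rate of this convergence. These results concern averaging on a fixed network, whereas we need the dependence on $M$.

Losses can be corrected by exchanging running sums (Hadjicostis et al., 2016). With this correction, Spiridonoff et al. (2018) obtain asymptotic linear speedup for strongly convex problems under any bounded asynchrony. It costs a model-sized buffer per neighbor. Wang et al. (2026) construct periodic networks on which stochastic Push-Pull has no speedup. Our lower bound uses only uniform random gossip and one slow worker, and it holds up to a sharp threshold.

The mechanism resembles the pinning of a directed polymer to a defect. Madras and Yıldırım (2017) locate that transition on a tree by comparing free energies. We need finer, finite-size information, and our paths can return to the defect. The equation for $\kappa$ is the tail-exponent equation of Kesten (1973). The proofs also borrow absolute probability sequences (see Nedić and Liu, 2017), harmonic moments of branching processes (Ney and Vidyashankar, 2003) and rumor spreading (Frieze and Grimmett, 1985). We prove the versions we use.

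## 3 Methods

**Optimization problem.** All workers start at $x_0$ and minimize a function $f$ with $K$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. Stochastic gradients use fresh independent samples, which are independent of the communication. They are unbiased, with variance at most $\sigma^2$ and second moment at most $S^2$.

**Workers.** Worker $0$ is the straggler. The $m=M-1$ fast workers form a set $F$ and are active in every round. We write $a_t=1$ if the straggler is active in round $t$, and $a_t=0$ otherwise. Its active rounds form a stationary renewal process, with independent gaps distributed as $\tau\in\{1,\dots,\tau_{\max}\}$. A steady slowdown $D$ is the case $\tau\equiv D$. All weights start at $1/M$.

> **Algorithm 1: round $t$ with inbox size $b$**
> 1. Each active worker $i$ sets $x^i\gets x^i-\eta_tg^i_t$ and $w_i\gets w_i/2$.
> 2. It sends $(x^i,w_i)$ to a peer drawn uniformly from the other workers.
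> 3. Each worker $j$, active or not, accepts its messages. If there are more than $b$, it accepts a uniformly chosen $b$ of them.
> 4. With sums over the accepted messages, it sets $x^j\gets\dfrac{w_jx^j+\sum w_ix^i}{w_j+\sum w_i}$ and $w_j\gets w_j+\sum w_i$.

LayUp's rule is $b=1$, and an unbounded queue is $b=\infty$. All layers of a message share a peer and a weight, so we treat them together. We omit inconsistent reads within a round.

### 3.1 Communication strategy

Let $Q_t(j,i)=1$ if $j$ accepts a message from $i$ in round $t$, and $0$ otherwise. Put $\lambda_t=2-a_t$. The rescaled weights $z_t=2^tw_t$ satisfy
$$z_{t+1}=A_tz_t,\qquad A_t=\operatorname{diag}(\lambda_t,1,\dots,1)+Q_t .$$
Stack the models in $X_t$ and the gradients in $G_t$, with a zero row for an idle worker. Then
$$X_{t+1}=P_t(X_t-\eta_tG_t),\qquad P_t=\operatorname{diag}(z_{t+1})^{-1}A_t\operatorname{diag}(z_t).\tag{1}$$
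The product $P_{t,s}=P_{t-1}\cdots P_s$ is row-stochastic. Its entry $P_{t,s}(i,k)$ is the *influence* of worker $k$ in round $s$ on model $i$ at time $t$.

An *output* is any $\hat x_t=\sum_i\omega_t(i)x_t^i$, where the probability vector $\omega_t$ depends only on the schedule and the communication. This includes a single worker's model, the plain average and the weighted consensus.

### 3.2 Weight balance

For large $M$, the number of messages addressed to a worker tends to $N\sim\mathrm{Poisson}(1)$. The skipped fraction therefore tends to $p=\mathbb E(N-b)_+$. For $b=1$ this is $1/e$, so collisions do not disappear as $M$ grows.

Heuristically, the fast workers retain a fraction $\rho=1-p/2$ of their weight per round. The straggler retains half of its weight per gap, so its relative weight is multiplied by $Y=\rho^{-\tau}/2$. This motivates the definitions
$$D^*=\frac{\ln2}{\ln(1/\rho)},\qquad \kappa=\max\{\beta\in[0,1]:\mathbb E\,Y^\beta\le1\}.$$
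Note that $\mathbb E\ln Y<0$ exactly when $\mathbb E\tau<D^*$.

## 4 Results

We say that the speedup is $M_{\rm eff}$ if, for large $T$ and a tuned constant learning rate, the worst-case value of
$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat x_t)\|^2$$
has order $(M_{\rm eff}T)^{-1/2}$. Section 5 shows that the speedup lies, up to constants, between $M_-$ and $M_+$ in Table 1.

*Table 1. The three regimes. Here $\varepsilon>0$ is arbitrarily small.*

| Regime | Condition | $M_-$ | $M_+$ |
|---|---|---|---|
| Linear | $\mathbb EY<1$ | $M$ | $M$ |
| Polynomial | $\mathbb EY\ge1$ and $\mathbb E\tau<D^*$ | $M^{\kappa-\varepsilon}$ | $M^{\kappa+\varepsilon}$ |
| Captured | $\mathbb E\tau>D^*$ | $1$ | $1$ |

**Steady delays.** For $\tau\equiv D$ there is no polynomial regime, and the speedup drops from $\Theta(M)$ to $\Theta(1)$ at $D^*$. Synchronous training that waits for the straggler has speedup of order $M/D$. Above the threshold, waiting is therefore better by a factor of order $M$.

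**Irregular delays.** The mean delay does not determine the speedup. For $b=1$, the steady delay $\tau\equiv3$ is in the linear regime. If instead $\tau=1$ with probability $2/3$ and $\tau=7$ otherwise, the mean is still $3$, but $\kappa\approx0.48$.

**Inbox size.** As $b$ grows, $p\sim1/(e(b+1)!)$, and so $D^*\sim2e\ln2\cdot(b+1)!$. The smallest inbox that tolerates a steady slowdown $D$ thus has size $(1+o(1))\ln D/\ln\ln D$.

*Table 2. Critical slowdown by inbox size.*

| $b$ | Skipped fraction $p$ | $D^*$ |
|---|---|---|
| 1 | $1/e$ | 3.41 |
| 2 | $3/e-1$ | 13.03 |
| 3 | $11/(2e)-2$ | 59.06 |

## 5 Theoretical analysis of convergence

We fix $b<\infty$, the law of $\tau$, and a small $\varepsilon>0$. Positive constants $c,C$ depend only on these, and $M$ is sufficiently large in terms of them. Except in Proposition 5.6, we assume $\mathbb E\tau\ne D^*$. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. All proofs are in Appendix A.

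### 5.1 Influence and drift

We first make precise the sense in which the straggler takes over.

**Theorem 5.1.** *Let $\mathbb E\tau>D^*$ and fix $s\ge C\log M$. With probability at least $1-\varepsilon$,*
$$P_{t,s}(i,0)\ge1-\frac CM\qquad\text{for all workers }i\text{ and all }t\ge s+C\log M .$$

In every regime, the workers still agree closely with each other. Let $\delta(t,s)=\frac12\max_{i,j}|P_{t,s}(i,\cdot)-P_{t,s}(j,\cdot)|$.

**Lemma 5.2.** *There is an integer $n\le C\log M$ such that $\mathbb E\,\delta(t,s)\le(3/4)^{\lfloor(t-s)/n\rfloor}$. With a constant learning rate $\eta$, any two outputs satisfy*
$$\mathbb E\|\hat x_t-\hat x'_t\|^2\le C\eta^2S^2\log^2M .$$

Gradient noise is governed by the sum of squared influences. For a horizon $T$, let $\pi_s^\top=z_T^\top P_{T,s}/|z_T|$. For an arbitrary output and $s<t$, let
$$R_{s,t}=\mathbb E\sum_{k\text{ active in round }s}(\omega_t^\top P_{t,s})(k)^2 .$$

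**Lemma 5.3.**
*(a) For all $s\le T$, $\mathbb E\|\pi_s\|^2\le C/M_-$.*

*(b) Always $R_{s,t}\ge c/M$. There is an integer $n_1\le C\log^2M$ such that $R_{s,t}\ge c/M_+$ whenever $n_1\le s\le t-n_1$.*

### 5.2 Convergence results

These estimates give the upper bound.

**Theorem 5.4.** *For a smooth, possibly non-convex $f$, a constant $\eta\le1/K$, any $T\ge\tau_{\max}$ and any output,*
$$\mathcal E_T\le C\left(\frac{\Delta}{\eta T}+\frac{K\eta\sigma^2}{M_-}+K^2\eta^2S^2\log^2M\right).$$

For fixed problem parameters and $T\ge M^4$, the choice $\eta=\sqrt{M_-/T}/K$ gives $\mathcal E_T=O((M_-T)^{-1/2})$. The next theorem matches this rate. It also shows that a learning-rate schedule does not remove the obstruction.

**Theorem 5.5.**
*(a) For each $T\ge M^3$ there is a convex problem with $K=\sigma=1$, $\Delta=2$ and $S^2=3$ on which every constant $\eta\in(0,1]$ and every output give*
$$\mathcal E_T\ge\frac c{\sqrt{M_+T}} .$$
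*(b) Let $f(x)=x^2/2$ and $x_0=1$, with independent random signs as gradient noise. Every deterministic sequence $\eta_t\in[0,1]$ and every output give*
$$\mathbb E\,\hat x_T^2\ge\frac c{M_+T+M\log^2M}.$$

The loss of speedup comes from the weights. Unweighted gossip SGD is well known (Jin et al., 2016), and a second-moment calculation in the style of Frasca and Hendrickx (2013) shows that it has no threshold.

**Proposition 5.6.** *Replace step 4 of Algorithm 1 by the plain average of $x^j$ and the accepted models. Then Theorem 5.4 holds with $M_-=M$, for every $b$ and every bounded $\tau$.*

## 6 Discussion

Skipped messages alone preserve linear speedup, since $\tau\equiv1$ lies in the linear regime. Any bounded slowdown is also harmless once the inbox is large enough. Together they can remove the entire statistical benefit of the cluster. The failure is easy to miss, because the fast workers keep their full throughput and the drift stays small.

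Our results concern large $M$, exact arithmetic and a common round clock for the fast workers. The straggler experiments of Fokam et al. use three devices and a staggered implementation, and we make no claim about those measurements. We leave open the critical case $\mathbb E\tau=D^*$, the $M^{o(1)}$ factor in the polynomial regime, and the case of several stragglers.

## A Complete Proofs

### A.1 Notation and useful facts

Write $a=(a_t)$ for the schedule, and set
$$\mu=2\rho,\qquad u_t=z_t/|z_t|,\qquad\Lambda(s,t)=\lambda_s\cdots\lambda_{t-1}.$$
Almost surely $\Lambda(0,n)^{1/n}\to\bar\lambda:=2^{1-1/\mathbb E\tau}$, and $\bar\lambda-\mu$ has the sign of $\mathbb E\tau-D^*$. Let $y^F$ be the restriction of a vector to $F$, and let $B_t$ be the $F\times F$ block of $A_t$. The products $A_{t,s}$ and $B_{t,s}$ are ordered like $P_{t,s}$.

We also use the *backward system* $h_s=A_s^\top h_{s+1}$. If $h_T=\mathbf 1$, then
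$$\pi_s(i)=\frac{z_s(i)h_s(i)}{\langle z_s,h_s\rangle}.\tag{2}$$
Read in reverse time, this system has the same form as the forward one, with $Q^\top$ in place of $Q$ and the same schedule law. Each system is entrywise nondecreasing in its own direction of time.

1. **Symmetry.** Given $a$, the $Q_t$ are independent and their laws are invariant under permutations of $F$. They have zero diagonal, and row and column sums at most $b$. An entry equals $1$ with probability at most $1/m$. Two distinct entries both do so with probability at most $1/m^2$.

2. **Contact.** Given $a$, each worker accepts a message from $F$ with probability at least $c$. Each message sent is accepted with probability at least $c$.

3. **Local limit.** As $M\to\infty$, any fixed number of column sums of $B_t$ converge to independent copies of $1+\xi$, for either value of $a_t$. The same holds for $B_t^\top$. This follows from the joint Poisson limit of the numbers of incoming messages. Forward, $\xi$ is Bernoulli with mean $\mathbb E\min\{1,b/(1+N)\}=1-p$. Backward, $\xi=\min(N,b)$. In both cases $\mathbb E(1+\xi)=\mu$. Also $p_1:=\mathbb P(\xi=0)<1/\mu$, because $p(2-p)<1$ and $2/e<1$.

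4. **Restart.** If $Z\ge0$ depends only on rounds from $s$ onward, then $\mathbb E[Z\mid\text{rounds before }s]\le C\,\mathbb EZ$. Indeed, past and future are independent given the time until the next active round. That time has a fixed law with finite support.

5. **Permutations** (Hoeffding, 1951). For $u,v\in\mathbb R_+^m$ and a uniform permutation $\varsigma$, the sum $\sum_iu_iv_{\varsigma(i)}$ has mean $|u||v|/m$ and variance at most $\|u\|^2\|v\|^2/(m-1)$.

6. **Dobrushin's inequality.** For $s\le r\le t$, $\delta(t,s)\le\delta(t,r)\delta(r,s)$.

Finally, let $q_r$ be the $F$-part of column $0$ of $Q_r$. We have $z^F_{r+1}=B_rz^F_r+z_r(0)q_r$ and $z_t(0)\ge\Lambda(r,t)z_r(0)$. Hence, entrywise and in either system,
$$\frac{z_t^F}{z_t(0)}\le\frac{B_{t,s}z_s^F}{z_s(0)\Lambda(s,t)}+\sum_{r=s}^{t-1}\frac{B_{t,r+1}q_r}{\Lambda(r,t)}.\tag{3}$$

### A.2 Estimates on the weights

**Lemma A.1.** *There are $n_0\le C\log M$ and a constant $C_0$ such that, given $a$, all entries of $A_{s+n_0,s}$ lie in $[1,M^{C_0}]$ with probability at least $1-1/M$.*

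We call such a window *spreading*. Its matrix and the transpose map every nonzero nonnegative vector to one with $\max/\min\le M^{C_0}$.

*Proof.* Let $I$ count the fast workers reached from a given fast worker. One round adds $J\le I$ more, with $\mathbb EJ\ge cI(m-I)/m$ by Facts 1 and 2. The potential $m/I-1$ falls by at least $mJ/(2I^2)$, so its mean contracts by a factor $1-c/2$. After $n$ rounds, $\mathbb P(I<m)\le m^2(1-c/2)^n$.

Split the window into thirds. For a large enough constant in $n_0$, the following all hold with probability at least $1-1/M$:

- in the first third, a message from the straggler is accepted;
- in the second, every fast worker reaches every other;
- in the last, the straggler accepts a message.

All entries are then positive integers. They never exceed $(2+b)^{n_0}$. ∎

**Lemma A.2.** *In either system, condition on $a$. Let $B$ be a product of $n$ consecutive blocks, and let $y$ be a probability vector on $F$.*

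*(a) $\mathbb E|By|\le\mu_M^n$, where $\mu_M\to\mu$ as $M\to\infty$.*

*(b) For fixed $\nu\in(1,\mu)$, $\mathbb E|By|^{-1}\le C_\nu\nu^{-n}$.*

*(c) There is a constant $\ell$ such that, for $n=\ell$, $\mathbb E\big[\|By\|^2/|By|^2\big]\le\|y\|^2/16+C/M$.*

*Proof.* Part (a) follows from Fact 3, taking for $\mu_M$ the largest expected column sum of one block.

Let $Z_n$ be a branching process with offspring law $1+\xi$ and $Z_0=1$. For $r\in\{1,2\}$ and $\theta>\max(p_1,\mu^{-r})$, we claim that
$$\mathbb EZ_n^{-r}=O(\theta^n).\tag{4}$$
Take $V(k)=\Gamma^{(k_0-k)_+}k^{-r}$ with $\Gamma>1$. For large $k_0$, the law of large numbers gives $\mathbb E[V(Z_{n+1})\mid Z_n=k]\le\theta V(k)$ for all $k\ge k_0$. For $k<k_0$, this expectation is at most $(p_1+1/\Gamma)V(k)$. A large $\Gamma$ proves (4).

Let $c_i=Be_i$. Fix $n$ and $i\ne j$, and follow the descendants of $i$ and $j$ round by round. Their number is bounded, so by Fact 1 they are all distinct with probability $1-O(1/M)$. By Fact 3, $(|c_i|,|c_j|)$ converges to two independent copies of $Z_n$. Also $\|c_i\|^2=|c_i|$ with probability tending to one. These limits are uniform in $a$.

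For (b), let $\phi_n=\sup_a\mathbb E|c_i|^{-1}\le1$. Convexity gives $\mathbb E|By|^{-1}\le\phi_n$, and hence $\phi_{n+n'}\le\phi_n\phi_{n'}$. By (4), some fixed $n$ has $\phi_n\le\nu^{-n}$ for all large $M$. Submultiplicativity proves (b).

For (c), note that $\sum_j\langle c_i,c_j\rangle\le(1+b)^{2\ell}$. By symmetry, $\mathbb E\langle c_i,c_j\rangle\le C/M$ for $i\ne j$. Using $|By|\ge1$ and $|By|^{-2}\le\sum_jy_j|c_j|^{-2}$, we obtain
$$\mathbb E\frac{\|By\|^2}{|By|^2}\le\|y\|^2\max_{i,j}\mathbb E\frac{\|c_i\|^2}{|c_j|^2}+\frac CM .$$
The maximum converges to $\max\{\mathbb EZ_\ell^{-1},\mu^\ell\mathbb EZ_\ell^{-2}\}$. Since $p_1<1/\mu$, (4) makes this less than $1/16$ for large $\ell$. ∎

If $\mathbb E\tau<D^*$, then $\kappa>0$, and convexity gives $\mathbb EY^\beta<1$ for $0<\beta<\kappa$. For any $\beta\in(0,1]$ with $\mathbb EY^\beta<1$, define
$$\psi(x)=\min\{Mx,\;M^\beta x^{\beta/2}\}.$$
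This function is increasing, concave and subadditive, and $\psi(x/2)\le2^{-\beta/2}\psi(x)$.

**Lemma A.3.** *Fix such a $\beta$. In either system, start from a positive vector with $\max/\min\le\chi$. Then*
$$\mathbb E(Mu_t(0))^\beta+\mathbb E\,\psi(\|u_t\|^2)\le C(1+\chi e^{-ct}).$$

*Proof.* Choose $1<\nu'<\nu<\mu$ with $\mathbb E((2/\nu')^\tau/2)^\beta<1$. If $[0,n)$ contains $j$ active rounds, then $\Lambda(0,n)=2^{n-j}$ and $n\le\tau_{\max}+\tau_1+\dots+\tau_j$. Here the $\tau_i$ are the gaps after the first active round. Each $j$ occurs for at most $\tau_{\max}$ values of $n$. So $\sum_n\mathbb E(\Lambda(0,n)\nu'^{-n})^\beta$ is bounded by a convergent geometric series, and
$$\mathbb E(\Lambda(0,n)\nu^{-n})^\beta\le Ce^{-cn}.\tag{5}$$

*The straggler's share.* We have
$$z_t(0)=\Lambda(0,t)z_0(0)+\sum_{s<t}\Lambda(s+1,t)(Q_sz_s)(0).$$
Also $|z_t|\ge|B_{t,0}z_0^F|$ and $|z_t|\ge|B_{t,s+1}z_s^F|$. Given $a$ and $z_s$, the term $(Q_sz_s)(0)$ has mean at most $|z_s^F|/m$ and is independent of $B_{t,s+1}$. Lemma A.2(b) gives
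$$\mathbb E[Mu_t(0)\mid a]\le C\chi\Lambda(0,t)\nu^{-t}+C\sum_{s=1}^t\Lambda(s,t)\nu^{-(t-s)}.$$
Jensen's inequality, subadditivity of $x^\beta$ and (5) bound the first term of the lemma.

*The whole vector.* Write $B=B_{t+\ell,t}$. The vector $z_{t+\ell}$ equals $Bz_t^F$ plus a nonnegative remainder of $\ell^1$ norm at most $Cz_{t+\ell}(0)$. Therefore
$$\|u_{t+\ell}\|^2\le2\frac{\|Bz_t^F\|^2}{|Bz_t^F|^2}+Cu_{t+\ell}(0)^2 .$$
Considering $u_t(0)\le1/2$ and $u_t(0)>1/2$ separately shows that $\|z_t^F\|^2/|z_t^F|^2\le4\|u_t\|^2$. By Lemma A.2(c), the first term on the right has conditional mean at most $\|u_t\|^2/2+C/M$. The properties of $\psi$ now give
$$\mathbb E\psi(\|u_{t+\ell}\|^2)\le2^{-\beta/2}\,\mathbb E\psi(\|u_t\|^2)+C+C\,\mathbb E(Mu_{t+\ell}(0))^\beta .$$
For $t<\ell$, $\psi(\|u_t\|^2)\le M\max_iu_t(i)\le C\chi$. Iterating completes the proof. ∎

### A.3 Proof of Theorem 5.1

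The argument works for any positive initial weights. Fix $\nu\in(\mu,\bar\lambda)$. By the strong law, with probability at least $1-\varepsilon/3$,
$$\Lambda(s-n,s)\ge c\nu^n\quad\text{and}\quad\Lambda(s,s+n)\ge c\nu^n\qquad\text{for all }n .$$
Condition on such a schedule. Choose $n'=O(\log M)$ with $M^{C_0+1}(\mu_M/\nu)^{n'}\le1$, and put $t=s+n'+n_0$. With probability at least $1-2/M$, the windows of length $n_0$ ending at $s-n'$ and at $t$ are both spreading.

On that event, (3) gives $z_s^F/z_s(0)\le U$, where
$$U=\frac{M^{C_0}B_{s,s-n'}\mathbf 1}{\Lambda(s-n',s)}+\sum_{r=s-n'}^{s-1}\frac{B_{s,r+1}q_r}{\Lambda(r,s)}.$$
By Lemma A.2(a), $\mathbb E[|U|\mid a]\le C$.

Apply the same argument backward to $h_r^{(i)}=A_{t,r}^\top e_i$. It gives $(h_s^{(i)})^F/h_s^{(i)}(0)\le V$, with $\mathbb E[|V|\mid a]\le C$. The vector $V$ is built from the rounds in $[s,s+n')$ and does not depend on $i$. Since $P_{t,s}(i,k)$ is proportional to $z_s(k)h_s^{(i)}(k)$,
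$$\max_i\big(1-P_{t,s}(i,0)\big)\le\langle U,V\rangle .$$
Given $a$, the vectors $U$ and $V$ are independent and exchangeable. Hence $\mathbb E[\langle U,V\rangle\mid a]\le C/m$, and Markov's inequality proves the claim at time $t$. At later times, each row is a convex combination of the rows of $P_{t,s}$. ∎

### A.4 Proof of Lemma 5.2

We first prove the following claim. For each fixed $\gamma>0$, some $n=O(\log M)$ satisfies
$$\mathbb P(\delta(n,0)>1/2)\le\gamma\quad\text{for all positive initial weights.}\tag{6}$$
In the captured regime this follows from Section A.3. Assume then that $\mathbb E\tau<D^*$.

*Step 1: the weights stay spread out.* Use Lemma A.1 on the first window. Then apply Lemma A.3 with $\chi=M^{C_0}$, using Fact 4. For some $s=O(\log M)$, this gives $\mathbb E[\psi(\|u_r\|^2);\text{ spreading}]\le C$ for all $r\ge s$.

Let $\mathcal G_r$ be the event that $\|u_{r'}\|\le M^{-1/4}$ for all $s\le r'\le r$. Since $\psi(M^{-1/2})$ is a positive power of $M$, a union bound gives $\mathbb P(\mathcal G_{s+n})\to1$ for any $n=O(\log M)$.

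*Step 2: a recursion for the disagreement.* Condition on $a$ and on the rounds before $s$, and normalize $|z_s|=1$. Fix $k$ and set
$$d_r(i)=z_r(i)\Big(P_{r,s}(i,k)-\sum_ju_r(j)P_{r,s}(j,k)\Big).$$
Then $\|d_s\|\le2$, $\mathbf 1^\top d_r=0$, and
$$d_{r+1}=A_rd_r-(\mathbf 1^\top A_rd_r)u_{r+1}.$$
For a fixed $d$ with sum zero, Fact 1 gives
$$\mathbb E\|B_rd^F\|^2\le\mu_M\|d^F\|^2+Cd(0)^2,\qquad\mathbb E(\mathbf 1^\top A_rd)^2\le C\|d\|^2,\qquad\mathbb E(Q_rd)(0)^2\le\frac bm\|d^F\|^2 .$$
For the first two bounds, symmetry makes the relevant quadratic form on $F$ a combination of $\|d^F\|^2$ and $(\sum_Fd)^2=d(0)^2$. The third is Cauchy–Schwarz.

Let $\alpha_r$ and $\alpha'_r$ be the $L^2$ norms of $1_{\mathcal G_r}d_r(0)$ and $1_{\mathcal G_r}d_r^F$. Minkowski's inequality yields
$$\alpha_{r+1}\le(\lambda_r+CM^{-1/4})\alpha_r+CM^{-1/4}\alpha'_r,\qquad\alpha'_{r+1}\le(\sqrt{\mu_M}+CM^{-1/4})\alpha'_r+C\alpha_r .$$
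So the vector $(\alpha_r,M^{-1/8}\alpha'_r)$ is multiplied by at most $\operatorname{diag}(\lambda_r,\sqrt\mu)+o(1)$. Over a block of fixed length $L$ starting at $r$, its maximum norm grows by a factor at most $2\max\{\Lambda(r,r+L),\mu^{L/2}\}\le4^L$.

*Step 3: comparison with the total weight.* Choose $\max(\bar\lambda,\sqrt\mu)<\nu_0<\nu_1<\nu<\mu$. Call a block bad if its factor exceeds $\nu_0^L$. The probability of this tends to $0$ as $L\to\infty$.

Let $n\ge n_0$ be a multiple of $L$. For a large fixed $L$, Markov's inequality shows that the fraction of bad blocks is at most $\log_4(\nu_1/\nu_0)$, with probability at least $1-\gamma/2$. For such schedules, $1_{\mathcal G_{s+n}}d_{s+n}$ has $L^2$ norm at most $4M^{1/8}\nu_1^n$.

Outside a further event of probability $o(1)$, the following hold:

- $\|d_{s+n}\|\le M\nu_1^n$ for every $k$, by Chebyshev's inequality and a union bound;
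- $|z_{s+n}|\ge\nu^n/M$, by Lemma A.2(b), since $|z_s^F|\ge1/2$ on $\mathcal G_s$;
- $\min_iu_{s+n}(i)\ge M^{-C_0-1}$, by Lemma A.1.

Together they give $\delta(s+n,s)\le M^{C_0+4}(\nu_1/\nu)^n$. This is at most $1/2$ for some $n=O(\log M)$, which proves (6).

*Step 4: conclusion.* Take $\gamma$ small in (6). By Fact 4, each window of length $n$ has $\mathbb E[\delta\mid\text{past}]\le3/4$. Fact 6 gives the first claim of the lemma. By (1),
$$\hat x_t-\hat x'_t=-\eta\sum_{s<t}(\omega_t-\omega'_t)^\top P_{t,s}G_s .$$
Given the communication, its $L^2$ norm is at most $2\eta S\sum_s\delta(t,s)$. The $L^2$ norm of this last sum is at most $\sum_s(\mathbb E\delta(t,s))^{1/2}\le C\log M$. ∎

### A.5 Proof of Lemma 5.3

Let $h_T=\mathbf 1$ and $v_s=h_s/|h_s|$. Given $a$, the vectors $u=u_s$ and $v=v_s$ are independent and exchangeable on $F$. We may therefore apply an independent uniform permutation to $v^F$ without changing the law of (2).

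**Part (a).** The captured regime is trivial. Otherwise take $\beta=1$ or $\beta=\kappa-\varepsilon$, so that $M_-=M^\beta$.

Suppose $u(0),v(0)\le1/2$. By Fact 5, the permuted inner product is below $1/(8m)$ with probability at most $CM\|u\|^2\|v\|^2$. When it is not,
$$\|\pi_s\|^2\le64m^2\sum_{i\in F}u(i)^2v(\varsigma(i))^2+(8m\,u(0)v(0))^\beta,$$
where we used $\pi_s(0)^2\le\pi_s(0)^\beta$. The sum has mean at most $\|u\|^2\|v\|^2/m$. So the mean of $\|\pi_s\|^2$ over the permutation is always at most
$$1_{u(0)>1/2}+1_{v(0)>1/2}+C\min\{1,M\|u\|^2\|v\|^2\}+(8M\,u(0)v(0))^\beta .$$
Checking the two branches of $\psi$ in each argument shows that
$$\min\{1,Mxx'\}\le M^{-\beta}\psi(x)\psi(x')\qquad\text{for }x,x'\in[1/M,1].$$
By Lemma A.3 with $\chi=1$ and Fact 4, each of the four terms has expectation at most $CM^{-\beta}$.

**Part (b).** With probability $1/\mathbb E\tau$ all workers are active in round $s$, and their influences sum to one. This gives $R_{s,t}\ge c/M$, and settles the case $M_+\ge M$. The captured regime follows from Theorem 5.1 with failure probability $1/(2\mathbb E\tau)$.

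In the remaining case, $0<\kappa<1$ and $\mathbb EY^\kappa=1$. Take $T=t$. The influences $(\omega_t^\top P_{t,s})(0)$ and $\pi_s(0)$ differ by at most $\delta(t,s)$. By Lemma 5.2, its mean is at most $M^{-2}$ once $t-s\ge C\log^2M$. It therefore suffices to prove
$$\mathbb P(\pi_s(0)\ge c\mid a_s=1)\ge cM^{-\kappa-\varepsilon}.\tag{7}$$

*Step 1: the straggler often has a typical share.* Fix $r\ge1$ and $\beta=\kappa/2$. We have $\psi(x)\ge(Mx)^{\beta/2}$ for $x\ge1/M$. Hence Lemma A.3 gives $\|u_{r-1}\|^2\le C/M$ with probability at least $1/2$, given $a_r=1$.

The coordinates of size at least $1/(2M)$ carry at least half the mass. By Cauchy–Schwarz, there are then at least $cM$ of them. By Facts 1 and 2, the straggler accepts a message from one of them with probability at least $c$. Since $|z_r|\le(2+b)|z_{r-1}|$,
$$\mathbb P(u_r(0)\ge c/M\mid a_r=1)\ge c .$$
The same argument applies to $v_{s+1}$ and the message that the straggler sends in round $s$. It gives $\mathbb P(v_s(0)\ge c/M\mid a_s=1)\ge c$.

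*Step 2: a run of long gaps.* Given $a_s=1$, let $\tau_1,\tau_2,\dots$ be the gaps before $s$, nearest first. Put $\Sigma_l=\sum_{i\le l}\ln(\rho^{-\tau_i}/2)$. Tilt the gap law by $Y^\kappa$. Under the tilted law, the increments have mean $d=\mathbb E[Y^\kappa\ln Y]$, which is positive by strict convexity.

Fix a small $\gamma>0$, let $j=\lceil\ln M/(d-2\gamma)\rceil$, and define
$$\mathcal H=\{|\Sigma_l-dl|\le\gamma l+C_1\text{ for all }l\le j\}.$$
For large $C_1$, the strong law gives $\mathcal H$ tilted probability at least $1/2$. Undoing the tilt, for small enough $\gamma$,
$$\mathbb P(\mathcal H\mid a_s=1)\ge\tfrac12e^{-\kappa((d+\gamma)j+C_1)}\ge cM^{-\kappa-\varepsilon}.$$

*Step 3: the run amplifies the share.* Fix gaps in $\mathcal H$ and let $r=s-\tau_1-\dots-\tau_j$. This is at least $1$ because $s\ge n_1$. If $r'$ is the start of the $l$-th gap, then $\Lambda(r',s)/\mu^{s-r'}=e^{\Sigma_l}$. Since $\mu_M\to\mu$, every $r'$ in that gap satisfies
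$$\mu_M^{s-r'}/\Lambda(r',s)\le Ce^{-(d-2\gamma)l}.$$
Now (3) and Lemma A.2(a) give
$$\mathbb E\left[\frac{|z_s^F|}{z_s(0)}\,\middle|\,a,z_r\right]\le C+\frac C{Mu_r(0)}.$$
Given the gaps, the rounds before $r$, in $[r,s)$, and from $s$ onward are independent. The first and last groups have the laws used in Step 1. So with conditional probability at least $c$, both $|z_s^F|/z_s(0)\le C$ and $|h_s^F|/h_s(0)\le CM$.

On this event, (2) and Fact 5 show that $(1-\pi_s(0))/\pi_s(0)$ has mean at most $C$ over the permutation. Markov's inequality proves (7). ∎

### A.6 Proof of Theorem 5.4

Condition on the schedule and all communication. The vectors $\pi_t$ are then deterministic, and the gradient assumptions still hold. Let $y_t=\sum_i\pi_t(i)x_t^i$. Since $\pi_{t+1}^\top P_t=\pi_t^\top$,
$$y_{t+1}=y_t-\eta\sum_{i\text{ active}}\pi_t(i)g_t^i .$$
Let $\alpha_t\in(0,1]$ be the total $\pi_t$-mass of the active workers. Let $\bar g_t$ be the $\pi_t$-weighted mean of their true gradients. Given the earlier samples, smoothness gives
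$$\mathbb Ef(y_{t+1})\le f(y_t)-\eta\alpha_t\langle\nabla f(y_t),\bar g_t\rangle+\frac{K\eta^2}2\big(\alpha_t^2\|\bar g_t\|^2+\sigma^2\|\pi_t\|^2\big).$$
Use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, the bound $K\eta\le1$, and Jensen's inequality. This gives
$$\mathbb Ef(y_{t+1})\le f(y_t)-\frac{\eta\alpha_t}2\|\nabla f(y_t)\|^2+\frac{\eta K^2}2\sum_i\pi_t(i)\|x_t^i-y_t\|^2+\frac{K\eta^2\sigma^2}2\|\pi_t\|^2 .$$
We have $\alpha_t\ge a_t$, and the conditional drift bound in Step 4 of Section A.4 is uniform in $i$. Sum over $t$, take expectations, and apply Lemma 5.3(a). This bounds $\frac1T\sum_t\mathbb E[a_t\|\nabla f(y_t)\|^2]$ by the right side of the theorem.

Each $t<T$ is within $\tau_{\max}$ rounds of some $t'\in[0,T)$ with $a_{t'}=1$. Each $t'$ is used at most $2\tau_{\max}$ times. Finally,
$$\|\nabla f(\hat x_t)\|^2\le3\|\nabla f(y_{t'})\|^2+3K^2\|y_t-y_{t'}\|^2+3K^2\|\hat x_t-y_t\|^2 .$$
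Here $\mathbb E\|y_t-y_{t'}\|^2\le\tau_{\max}^2\eta^2S^2$, and Lemma 5.2 bounds the last term. ∎

### A.7 Proof of Theorem 5.5

For the quadratic, a local step is $x\gets(1-\eta_t)x\pm\eta_t$. All models stay in $[-1,1]$. Given the communication, $\hat x_t$ is linear in $x_0$ and the independent signs, with nonnegative coefficients.

Before mixing in round $r$, each model is multiplied by $1-\eta_r$ or by $1$. Define
$$\gamma_{s,t}=\eta_s\prod_{s<r<t}(1-\eta_r),\qquad\gamma_{-1,t}=\prod_{r<t}(1-\eta_r).$$
The sign drawn by worker $k$ in round $s$ then has coefficient at least $\gamma_{s,t}(\omega_t^\top P_{t,s})(k)$. The coefficient of $x_0$ is at least $\gamma_{-1,t}$. Therefore
$$\mathbb E\hat x_t^2\ge\gamma_{-1,t}^2x_0^2+\sum_{0\le s<t}\gamma_{s,t}^2R_{s,t}.\tag{8}$$

**Part (b).** The numbers $\gamma_{s,T}$ for $-1\le s<T$ sum to one. Cauchy–Schwarz and (8) give $\mathbb E\hat x_T^2\ge(1+\sum_s1/R_{s,T})^{-1}$. By Lemma 5.3(b), the sum is at most $C(M_+T+Mn_1)$.

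**Part (a).** We use the standard combination of a shallow slope and a noisy quadratic. Let $\zeta^2=(M_+T)^{-1/2}$ and $f(x)=f_1(x_1)+f_2(x_2)$, started at the origin.

- The derivative $f_1'$ equals $-\zeta$ up to $1/\zeta$, rises with slope one to zero, and then stays zero. This coordinate has no noise.
- The derivative $f_2'(x)$ is $x$ clipped to $[-1,1]$. Its noise is a random sign.

This problem has the stated parameters, and (8) applies to its second coordinate.

If $\eta T\le\zeta^{-2}$, no first coordinate passes $1/\zeta$, so $\mathcal E_T\ge\zeta^2$. Otherwise $\eta>M_+\zeta^2$ and $\eta T>1$. Consider any $t\ge T/2$.

If $\eta\le1/(2n_1)$, at least $c/\eta$ indices $s\in[n_1,t-n_1]$ have $\gamma_{s,t}\ge c\eta$. Then the right side of (8) is at least $c\eta/M_+\ge c\zeta^2$.

If $\eta>1/(2n_1)$, use $R_{s,t}\ge c/M$ for all $s$. The right side of (8) is at least $c\eta/M\ge c/(Mn_1)$. This is at least $c\zeta^2$, because $T\ge M^3$.

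Averaging over $t$ gives $\mathcal E_T\ge c\zeta^2$. ∎

### A.8 Proof of Proposition 5.6

Row $j$ of $P_t$ is now uniform on $j$ and its accepted senders. Given $a$, these matrices are independent. Let $W=\mathbb E[P_tP_t^\top\mid a]$. By Fact 2, its diagonal entries are at most $1-c$. Two rows overlap only if one of the two workers accepts the other's message. So the off-diagonal entries of $W$ lie in $[0,2/m]$.

Take $\pi_T$ uniform and $\pi_t=P_t^\top\pi_{t+1}$. Then
$$\mathbb E\|\pi_t\|^2\le(1-c)\,\mathbb E\|\pi_{t+1}\|^2+2/m,$$
and hence $\mathbb E\|\pi_t\|^2\le C/M$.

For $d$ with sum zero, symmetry on $F$ and $\sum_Fd=-d(0)$ give $d^\top Wd\le(1-c+2/m)\|d\|^2$. The map $P_t^\top$ preserves sums. Iterating from each $d=e_i-e_j$ gives $\mathbb E\delta(t,s)\le\min\{1,M^3e^{-c(t-s)}\}$, and so $\sum_s(\mathbb E\delta(t,s))^{1/2}\le C\log M$.

These are the two estimates used in Section A.6, which now applies with $M_-=M$. ∎
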